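# The exact threshold for the dimension test in the adaptive precision conjugate-gradient method

Claude

*Autonomous unpublished manuscript*

Tołwiński's conjugate-gradient algorithm adds vectors of an orthonormal base until the projected gradient has at least a fraction γ of the norm of the gradient. The paper determines when this test keeps the dimension under control, for strongly convex functionals with Lipschitz gradient and condition number κ. If γ < 2√κ/(κ+1), the dimension is raised only when the error is within a constant factor of the best approximation error. Above this value we construct a functional on which every method obeying the test converges arbitrarily slowly in terms of the dimension. Its minimizer is prescribed, and it is smooth except at that point. In the uniform norm the same occurs for an integral functional. For the penalty version of the algorithm it occurs, again in the uniform norm, for every fixed γ, on a quadratic problem with measurable bounds on the control. Taking γ to be a small multiple of K^{-1/2}, where K is the penalty coefficient, removes this defect, and the exponent 1/2 cannot be lowered.

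## 1. Introduction

The algorithm of Tołwiński [14] combines the adaptive precision principle of Klessig and Polak [10] with a test which selects the dimension of the space of controls. The convergence theorems of [14] admit any value γ ∈ (0,1) of the parameter of this test, and they give no estimate of the dimension. We ask whether they can be completed by an estimate depending only on the condition number κ and on how well the base approximates the solution. For strongly convex functionals the answer is positive below

$$\gamma_*(\kappa)=\frac{2\sqrt\kappa}{\kappa+1}$$

and negative above it.

A test of the same form is now known as the bulk criterion of adaptive Galerkin methods [3, 7]. Gantumur, Harbrecht and Stevenson [8] proved optimal rates for quadratic functionals when $\gamma<\kappa^{-1/2}$; see [12] for nonlinear equations. Diening and Kreuzer [5] showed that a threshold is needed in the axiomatic theory of adaptivity. Their example is an abstract family of error indicators, and it concerns one refinement loop. On the other hand, Diening and Storn [6] have recently shown that finite elements for the Poisson problem need no threshold at all.

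Our upper bound enlarges the range of [8] by the factor $2\kappa/(\kappa+1)$. It inserts the classical Kantorovich bound on the turning angle of a positive operator (see [9]) into the comparison argument of [8]. The main results are the lower bounds. They concern actual minimization problems, match the upper threshold, and hold however the iterates are computed. The constructions use bent Boolean functions [13] and periodic averaging [2]. Rough coefficients were used to produce slow convergence in [1]; here the solution is prescribed in advance and may be as simple as one wishes.

Section 2 treats unconstrained minimization in a Hilbert space, and Section 3 treats control problems and the penalty method. All the theorems are proved in the Appendix.

## 2. The dimension test

Let $E$ be a real Hilbert space with an orthonormal base $\{z_i\}_{i=1}^\infty$. For a finite set of indices $\Lambda$, let $E^\Lambda$ be the span of the $z_i$, $i\in\Lambda$, and let $P_\Lambda$ be the orthogonal projection on it. For $\Lambda=\{1,\dots,m\}$ we write $E^m$ and $P_m$.

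For $\kappa>1$, let $F(\kappa)$ be the class of differentiable functionals $f$ such that $f-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-f$ are convex. Every strongly convex functional with Lipschitz gradient has a positive multiple in such a class. The minimizer of $f$ is denoted by $w$.

With exact evaluations, Algorithm 2 of [14] is a particular case of the following scheme.

**Algorithm A.**

*Step 0.* Choose $\gamma\in(0,1)$, an integer $m=m_0\ge1$ and a point $u\in E^m$.

*Step 1.* Compute $g=\nabla f(u)$. Stop if $g=0$.

*Step 2.* While $\|P_mg\|<\gamma\|g\|$, increase $m$ by one.

*Step 3.* Replace $u$ by any point of $E^m$ and return to step 1.

*Comment.* In [14] the new point comes from a line search along a conjugate direction. The test occurs there in steps 3 and 18, the second time with a weak inequality. Our results hold for both forms.

We call a pair $(u,\Lambda)$ *accepted* if

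$$u\in E^\Lambda,\qquad \nabla f(u)\ne0,\qquad \|P_\Lambda\nabla f(u)\|\ge\gamma\|\nabla f(u)\|. \tag{2.1}$$

Thus step 2 always ends with an accepted pair, which we write as $(u,m)$.

**THEOREM 2.1.** Let $f\in F(\kappa)$ and $0<\gamma<\gamma_*(\kappa)$, and put $\sigma=\sin(\arccos\gamma-\arccos\gamma_*)$. If $u\in E^\Lambda$ and $\|P_\Lambda\nabla f(u)\|\le\gamma\|\nabla f(u)\|$, then

$$\operatorname{dist}(w,E^\Lambda)\ge\sigma\|u-w\|. \tag{2.2}$$

The constant $\sigma$ is attained by a quadratic functional. For $\gamma_*\le\gamma<1$, no positive constant can replace it, even for quadratic functionals.

Let $M(\varepsilon)$ be the least $m$ such that $\operatorname{dist}(w,E^m)<\varepsilon$.

**THEOREM 2.2.** Let $f\in F(\kappa)$ and $0<\gamma<\gamma_*(\kappa)$.

(1) As long as the points tested by Algorithm A satisfy $\|u-w\|\ge\varepsilon$, we have $m\le\max(m_0,M(\sigma\varepsilon))$.

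(2) Let $u_n\in E^{\Lambda_n}$, $u_n\ne w$, for $n=0,1,\dots$. Suppose that $\Lambda_{n+1}$ is a smallest set containing $\Lambda_n$ for which $(u_n,\Lambda_{n+1})$ is accepted, and that

$$f(u_{n+1})\le f\big(u_n-\kappa^{-1}P_{\Lambda_{n+1}}\nabla f(u_n)\big).$$

If $w$ has $N$-term approximations with error $O(N^{-\nu})$, $\nu>0$, then $\|u_n-w\|=O(|\Lambda_{n+1}|^{-\nu})$.

Part (2) covers both steepest descent in $E^{\Lambda_{n+1}}$ and exact minimization over this space.

We turn to the lower bounds. From now on $\{\omega_m\}$ is an arbitrary nonincreasing sequence in $(0,1]$ which tends to zero, as slowly as one wishes.

**THEOREM 2.3.** Let the base, the sequence $\{\omega_m\}$, a point $w\in E$ and a number $\kappa>1$ be given. There is a functional $f\in F(\kappa)$ with minimizer $w$, infinitely differentiable outside $w$, with the following property. For every $\gamma\in(\gamma_*(\kappa),1)$ there is $d_\gamma>0$ such that all accepted pairs satisfy

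$$\|u-w\|\ge\min(d_\gamma,\omega_{|\Lambda|}). \tag{2.3}$$

Take, for example,

$$w=\sum_{i=1}^\infty 2^{-i}z_i, \tag{2.4}$$

so that no iterate can coincide with $w$. For $\gamma<\gamma_*$, Algorithm A uses $O(\log(1/\varepsilon))$ base vectors until its error falls below $\varepsilon$. For $\gamma>\gamma_*$ and the same functional, the error of an iterate accepted with a large dimension $m$ is at least $\omega_m$.

The bound (2.3) does not depend on how the pair was found. It therefore applies to any line search, to exact Galerkin solutions and to greedy selection of indices. For methods which discard small coefficients, it applies to the index set at the moment when the test is satisfied.

*Comment 1.* The lack of a second derivative at $w$ cannot in general be avoided in a bound on all accepted pairs. Let $w=0$ and let $f$ be twice differentiable there. The Hessian has approximate eigenvectors $v$ with finitely many nonzero coefficients. For a sufficiently good one, $\lambda v$ is accepted with a fixed dimension for all small $\lambda\ne0$.

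*Comment 2.* Suppose that the test is applied to an approximation $h$ with $\|h-\nabla f(u)\|\le\delta$. The functional $f+\langle h-\nabla f(u),\cdot\rangle$ has gradient $h$ at $u$, and its minimizer is within $\delta$ of $w$. Hence (2.2) remains true after subtracting $2\delta$ on the right. Also, acceptance of $h$ gives (2.1) with $\gamma-2\delta/\|\nabla f(u)\|$ in place of $\gamma$. Thus the threshold is unchanged by relative errors tending to zero.

*Comment 3.* The functional gradient method of [4] refines its representation $h$ until $\|h-\nabla f(u)\|<\frac12\|h\|$ holds. In the Hilbert norm, for $u,h\in E^\Lambda$, this implies (2.1) with $\gamma=\sqrt3/2$. This value is above the threshold for every $\kappa>3$.

## 3. The optimal control problem

The functional of Theorem 2.3 is nonlocal. We now show that the same threshold appears in the simplest control problems of [14], where the control is scalar and the cost does not depend on the state. Let $E=L_2(0,1)$, with an arbitrary orthonormal base.

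**THEOREM 3.1.** Let the base, $\{\omega_m\}$, $w\in L_2(0,1)$ and $\kappa>1$ be given. There is a function $c(y,t)$, continuous together with $\partial c/\partial y$, such that

$$f(u)=\int_0^1c\big(u(t)-w(t),t\big)\,dt \tag{3.1}$$

belongs to $F(\kappa)$, has the minimizer $w$, and has the following property. For every $\gamma\in(\gamma_*(\kappa),1)$ there is $d_\gamma>0$ such that all accepted pairs $(u,m)$ satisfy

$$\|u-w\|_\infty\ge\min(d_\gamma,\omega_m). \tag{3.2}$$

To pass to the norm of $L_2$, suppose that for some $H$ and all $m$

$$\|v\|_\infty\le H\sqrt m\,\|v\|\qquad\text{for } v\in V_m=\operatorname{span}(z_1,\dots,z_m,w). \tag{3.3}$$

This holds for the trigonometric, Walsh and Haar bases if $w=0$ or $w$ is given by (2.4). Indeed, these bases satisfy $\sum_{i\le m}z_i(t)^2\le2m$. For (2.4), the tail $w-P_mw$ has norm $2^{-m}/\sqrt3$ and uniform norm $O(\sqrt m\,2^{-m})$.

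Under (3.3), the bound (3.2) gives $\|u-w\|\ge\omega_m/(H\sqrt m)$ for large $m$. The factor $\sqrt m$ cannot be removed from a statement about all accepted pairs. To see this, take the Haar base, $w=0$ and any functional (3.1) in $F(\kappa)$ with continuous $\partial c/\partial y$. A control equal to $\lambda\neq0$ on a short dyadic interval of length $1/m$, and to zero elsewhere, is accepted with the dimension $m$. Its norm is $|\lambda|/\sqrt m$.

For constrained problems, Algorithm 3 of [14] minimizes penalized functionals $f_K$ according to the following scheme.

**Algorithm B.**

*Step 0.* Choose $K_1>0$, $s>1$, numbers $\gamma_p\in(0,1)$, an integer $m=m_0\ge1$ and $u\in E^m$. Put $K_p=K_1s^{p-1}$ and start with $p=1$.

*Step 1.* Compute $g=\nabla f_{K_p}(u)$. If $\|g\|\le1/K_p$, increase $p$ by one and repeat this step.

*Step 2.* While $\|P_mg\|<\gamma_p\|g\|$, increase $m$ by one.

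*Step 3.* Replace $u$ by any point of $E^m$ and return to step 1.

In [14] all the $\gamma_p$ are equal. We call the stage $p$ *active* if step 2 is reached during it. Consider the problem

$$\text{minimize }\ \frac12\int_0^1(u-w)^2dt\quad\text{subject to}\quad w(t)-b(t)\le u(t)\le w(t)+b(t). \tag{3.4}$$

The penalty prescribed in [14] gives

$$f_K(u)=\frac12\|u-w\|^2+\frac K2\int_0^1\big(|u-w|-b\big)_+^2\,dt. \tag{3.5}$$

We have $f_K\in F(K+1)$, and $w$ minimizes both (3.4) and every $f_K$. Thus the penalty itself introduces no error.

**THEOREM 3.2.** Let the base, $\{\omega_m\}$ and $w\in L_2(0,1)$ be given. There is a measurable function $b$, with $0<b\le1$ almost everywhere, for which the following holds. Suppose that:

(1) $\gamma\in(0,1)$ and $\gamma^2K\ge900$;

(2) $\|\nabla f_K(u)\|>1/K$;

(3) the pair $(u,m)$ is accepted for $f_K$ with the parameter $\gamma$.

Then

$$\|u-w\|_\infty\ge\min\big((\gamma/36)^3,\ \omega_m\big). \tag{3.6}$$

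Hence one problem defeats all fixed values of $\gamma$: from some stage on, (3.6) holds whenever step 2 ends. The next theorem shows how fast $\gamma_p$ has to decrease.

**THEOREM 3.3.** (1) Let $f_{K_p}\in F(\kappa_p)$ be arbitrary functionals with minimizers $w_p$, and let $\gamma_p\le1/(2\sqrt{\kappa_p})$. Then Algorithm B passes from $m$ to $m+1$ during stage $p$ only if

$$\operatorname{dist}(w_p,E^m)>\frac1{2\kappa_p^{3/2}K_p}. \tag{3.7}$$

(2) Assume (3.3) and $\omega_m\ge m^{-1/2}$, and apply Algorithm B, with any $\gamma_p$, to the problem of Theorem 3.2. Then in every active stage $p\ge2$ the dimension reaches a value

$$m\ge d\,\gamma_p^2K_p, \tag{3.8}$$

where $d>0$ depends only on $H$ and $s$.

Consider the problem of part (2) with the solution (2.4). The choice $\gamma_p=\frac12(K_p+1)^{-1/2}$ gives $m=O(\log K_p)$. If $\gamma_p$ is proportional to $K_p^{-\alpha}$ with $0\le\alpha<1/2$, the dimension is at least a constant times $K_p^{1-2\alpha}$ in the active stages. A run which completes all stages has infinitely many active ones. Indeed, stage $p$ ends within $1/K_p$ of $w$, while $w$ lies in no $E^m$.

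## 4. Conclusion

For strongly convex functionals with Lipschitz gradient, the convergence theory of [14] can be completed by a near-best bound on the dimension when $\gamma<2\sqrt\kappa/(\kappa+1)$. Above this value no change of the search directions or of the line search gives such a bound. In the penalty method the parameter has to decrease with the penalty coefficient, and the critical exponent is 1/2.

We have not decided whether a bound like (2.3) can hold at $\gamma=\gamma_*$, where we only show that (2.2) fails. The examples use data with fine oscillations, so they do not exclude better behaviour for uniformly smooth data.

## Appendix

### Proof of the Theorem 2.1

We may assume $u\ne w$. Put $x=u-w$ and $g=\nabla f(u)$. By [11, Theorem 2.1.12], applied to the restriction of $f$ to $w+\operatorname{span}(x,g)$,

$$\langle g,x\rangle\ge\frac{\kappa\|x\|^2+\|g\|^2}{\kappa+1}\ge\gamma_*\|g\|\,\|x\|. \tag{A.1}$$

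Since $u\in E^\Lambda$, we have $\operatorname{dist}(w,E^\Lambda)=\|x-P_\Lambda x\|$. If $P_\Lambda x=0$, this gives (2.2). Otherwise the distance equals $\|x\|\sin\psi$, where $\psi\le\pi/2$ is the angle between $x$ and $P_\Lambda x$.

The angle between $g$ and $P_\Lambda x$ is at least $\arccos\gamma$. By (A.1), the angle between $g$ and $x$ is at most $\arccos\gamma_*$. The triangle inequality for angles gives $\psi\ge\arccos\gamma-\arccos\gamma_*$, which proves (2.2).

The matrix $\operatorname{diag}(1,\kappa)$ turns the vector $(\sqrt\kappa,1)$ by exactly $\arccos\gamma_*$. Let $x=z_1\cos\psi+z_2\sin\psi$. An orthogonal change of coordinates gives a symmetric operator $A$ on $E^2$, with eigenvalues $1$ and $\kappa$, for which $Ax$ makes the angle $\psi+\arccos\gamma_*$ with $z_1$. Extend $A$ by the identity, and take

$$f(v)=\tfrac12\langle A(v+x),v+x\rangle,\qquad u=0,\qquad\Lambda=\{1\}.$$

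The choice $\psi=\arccos\gamma-\arccos\gamma_*$ gives equality in (2.2). If $\gamma\ge\gamma_*$, the hypothesis holds for arbitrarily small $\psi>0$. ∎

### Proof of the Theorem 2.2

By (2.2), passing from $m$ to $m+1$ requires $\operatorname{dist}(w,E^m)\ge\sigma\varepsilon$, that is, $m<M(\sigma\varepsilon)$. This proves (1).

For (2) we follow the counting argument of [8]. Put $e_n=\|u_n-w\|$. Each step decreases $f$ by at least $\gamma^2\|\nabla f(u_n)\|^2/(2\kappa)$, which is at least $(\gamma^2/\kappa)(f(u_n)-f(w))$. Therefore

$$e_n\le\sqrt\kappa\,q^{\,n-i}e_i\quad(i\le n),\qquad q=(1-\gamma^2/\kappa)^{1/2}. \tag{A.2}$$

In particular the $e_i$ are bounded. So there are sets $\Gamma_i$ with $|\Gamma_i|\le Ce_i^{-1/\nu}$ and $\operatorname{dist}(w,E^{\Gamma_i})<\sigma e_i$. By Theorem 2.1 the pair $(u_i,\Lambda_i\cup\Gamma_i)$ is accepted, and hence $|\Lambda_{i+1}|-|\Lambda_i|\le Ce_i^{-1/\nu}$. Summing over $i\le n$ and using (A.2), we obtain $|\Lambda_{n+1}|\le C'e_n^{-1/\nu}$. ∎

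### Auxiliary lemmas

A coefficient equal to $\kappa$ with probability $1/(\kappa+1)$, and to 1 otherwise, has the mean $a_0=2\kappa/(\kappa+1)$ and the second moment $\kappa$. Note that $a_0/\sqrt\kappa=\gamma_*$. We need a coefficient which passes to ever finer oscillations as the error $r$ decreases, while keeping nearly this distribution for *all* small $r$. Write $D=r\,\partial/\partial r$.

**LEMMA 1.** There are numbers $r_1>r_2>\dots\to0$ and a function $a(r,\xi)$ of $r>0$ and $\xi=(\xi_1,\xi_2,\dots)\in[0,1]^{\mathbb N}$, continuous together with all its derivatives in $r$, such that:

(1) for every $r$, with suprema taken over $\xi$,
$$\sup\Big|a-\frac{\kappa+1}2\Big|+3\sup|Da|+3\sup|D^2a|\le\frac{\kappa-1}2;$$

(2) for $r_{k+1}\le r\le r_k$, the function $a(r,\cdot)$ depends only on $\xi_k$ and $\xi_{k+1}$;

(3) as $r\to0$, we have $\sup|Da|\to0$, $\mathbf Ea\to a_0$ and $\mathbf Ea^2\to\kappa$, where $\mathbf E$ is the mean over independent uniform $\xi_k$.

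*Proof.* Let $R$ be the function of period 1 which equals $1$ on $[0,1/(\kappa+1))$ and $-1$ on the rest of $[0,1)$. Take a smooth probability density $\varphi$ with compact support, and put

$$R_\theta(y)=\int R(z)\,\theta\varphi(\theta(y-z))\,dz,\qquad\theta\ge1.$$

Let $\zeta$ and $\chi$ be smooth functions with values in $[0,1]$. We require that $\zeta$ has support in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$, and that $\chi(\theta)=0$ for $\theta\le\frac32$ and $\chi(\theta)=1$ for $\theta\ge2$. Define

$$\Phi(\theta,\xi)=\sum_{k\ge1}\zeta(\theta-k)\xi_k,\qquad B(\theta,\xi)=\chi(\theta)\Big(1-\frac1\theta\Big)R_\theta\big(\Phi(\theta,\xi)\big).$$

Differentiation of the kernel gives $\partial_y^i\partial_\theta^jR_\theta=O(\theta^{i-j})$, and the first two derivatives of $\Phi$ in $\theta$ are bounded. Hence, for some $C\ge1$,

$$|B|\le1-1/\theta,\qquad|\partial_\theta B|\le C\theta,\qquad|\partial_\theta^2B|\le C\theta^2.$$

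Put $\varepsilon_0=1/(2C)$, $r_k=\exp(-k^3/\varepsilon_0)$ and $\theta(r)=(\varepsilon_0\log(1/r))^{1/3}$, so that $\theta(r_k)=k$. Define

$$a(r,\xi)=\frac{\kappa+1}2+\frac{\kappa-1}2B(\theta(r),\xi)\qquad\text{for } r\le r_1,$$

and $a=(\kappa+1)/2$ for $r>r_1$.

Since $D\theta=-\varepsilon_0/(3\theta^2)$ and $D^2\theta=-2\varepsilon_0^2/(9\theta^5)$, both $|DB|$ and $|D^2B|$ are at most $C\varepsilon_0/(3\theta)=1/(6\theta)$. This proves (1) and the first limit in (3). Property (2) follows from the support of $\zeta$.

For every $\theta\ge1$, at least one of the weights $\zeta(\theta-k)$ equals 1. Therefore $\Phi$ is uniformly distributed modulo 1. Since $R_\theta\to R$ in $L_2(0,1)$, the two moments of $a$ tend to those of $\frac{\kappa+1}2+\frac{\kappa-1}2R$. These are $a_0$ and $\kappa$. ∎

Recall that the Walsh functions are the finite products of the signs $(-1)^{t_i}$, where $t_i$ are the binary digits of $t$. They form an orthonormal base of $L_2(0,1)$.

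**LEMMA 2.** Let $\eta_1\ge\eta_2\ge\dots>0$. There are independent functions $\xi_k(t)$ on $(0,1)$, uniformly distributed in $[0,1]$, such that

$$\Big|\int_0^1\Psi(\xi_k(t),\xi_{k+1}(t))\,W(t)\,dt\Big|\le\eta_k\sup|\Psi|$$

for every $k$, every bounded Borel function $\Psi$ and every nonconstant Walsh function $W$.

*Proof.* Choose positive integers $l_k$ with $2^{-l_k}\le\eta_k$. Partition the binary digits of $t$ into blocks $I_{k,i}$, $k,i\ge1$, where $I_{k,i}$ has $2l_k+1$ elements. To a block with digits $y_0,\dots,y_{2l}$ assign the bit

$$\beta=y_0+y_1y_2+\dots+y_{2l-1}y_{2l}\pmod 2.$$

These bits are independent and unbiased. So the functions $\xi_k=\sum_i2^{-i}\beta_{k,i}$ are independent and uniform.

Choose a block on which $W$ depends. Write $W=W'W''$, where $W'$ is a nonconstant Walsh function of this block and $W''$ depends on the other digits. If the block belongs neither to $\xi_k$ nor to $\xi_{k+1}$, the integral vanishes.

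Otherwise, condition on the bit $\beta$ of this block and on all digits outside it. The conditional mean of $W'$ is $(-1)^\beta\int W'(-1)^\beta dt$. The last integral has modulus at most $2^{-l}\le\eta_k$, because the mean of $(-1)^{yy'+jy+j'y'}$ over two bits $y,y'$ is $\pm\frac12$ for all $j,j'\in\{0,1\}$. ∎

Let $\Pi_n$ denote averaging over the $n$ intervals of length $1/n$ which partition $(0,1)$. As $n\to\infty$, it tends to the identity uniformly on the unit ball of each of the finite-dimensional spaces $V_m=\operatorname{span}(z_1,\dots,z_m,w)$.

**LEMMA 3.** Let $G(y,t)$ be measurable in $t$ and Lipschitz in $y$ with constant $L$, and let $G(0,t)=0$. Suppose that it has period $1/n$ in $t$ whenever $|y|\le Y$. Put

$$G_1(y)=\int_0^1G(y,t)\,dt,\qquad G_2(y)=\Big(\int_0^1G(y,t)^2dt\Big)^{1/2}.$$

Assume that $\|v-\Pi_nv\|\le\eta\|v\|$ on $V_m$. If $x\in V_m$ and $\|x\|_\infty\le Y$, then $g(t)=G(x(t),t)$ and $\bar x=\Pi_nx$ satisfy

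$$\|P_mg\|\le\|G_1(\bar x)\|+2L\eta\|x\|,\qquad\|g\|\ge\|G_2(\bar x)\|-L\eta\|x\|. \tag{A.3}$$

*Proof.* Put $\bar g(t)=G(\bar x(t),t)$. Then $\|g-\bar g\|\le L\eta\|x\|$ and $\|\bar g\|\le L\|x\|$. On each interval of the partition, $\bar x$ is a constant of modulus at most $Y$. Periodicity therefore gives $\Pi_n\bar g=G_1(\bar x)$ and $\|\bar g\|=\|G_2(\bar x)\|$. Finally, $\|P_m(I-\Pi_n)\|=\|(I-\Pi_n)P_m\|\le\eta$. These relations imply (A.3). ∎

### Proof of the Theorem 2.3

After an isometry we may assume that $E=L_2(0,1)$ and that the $z_i$ are the Walsh functions. Choose positive integers $M_k$ and $N_k$ such that

$$\omega_m\le r_{k+1}\ \text{ for } m>M_k,\qquad\|w-P_{N_k}w\|\le r_{k+1}/k. \tag{A.4}$$

Apply Lemma 2 with $\eta_k\le1/(k(M_k+N_k))$. Writing $x=u-w$ and $r=\|x\|$, define

$$f(u)=\frac12\int_0^1a(r,\xi(t))\,x(t)^2dt,\qquad f(w)=0.$$

*The functional belongs to $F(\kappa)$.* Let $A$, $A_1$, $A_2$ be the operators of multiplication by $a$, $Da$, $D^2a$. They depend smoothly on $r>0$ in the operator norm, so $f$ is smooth outside $w$. With $e=x/r$ we have

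$$\nabla f(u)=Ax+\tfrac12\langle A_1e,e\rangle x. \tag{A.5}$$

For a unit vector $v$ and $\lambda=\langle e,v\rangle$, a second differentiation gives

$$\langle\nabla^2f(u)v,v\rangle=\langle Av,v\rangle+2\lambda\langle A_1e,v\rangle+\tfrac12(1-2\lambda^2)\langle A_1e,e\rangle+\tfrac12\lambda^2\langle A_2e,e\rangle.$$

By Lemma 1(1), this number lies in $[1,\kappa]$. Moreover $f=O(r^2)$ and $\nabla f=O(r)$, so $f$ is continuously differentiable everywhere and $\nabla f(w)=0$. On every line the bounds on the second derivative hold except possibly at one point. Thus $f\in F(\kappa)$, and $w$ is its minimizer.

*Small index sets are not accepted.* Let $u\in E^\Lambda$, $r<\omega_{|\Lambda|}$ and $r_{k+1}<r\le r_k$. By (A.4), $|\Lambda|\le M_k$. Put $\Gamma=\Lambda\cup\{1,\dots,N_k\}$ and $y=P_\Gamma x$. Then $|\Gamma|\le M_k+N_k$ and $\|x-y\|=\|w-P_\Gamma w\|\le r/k$.

The square of a Walsh function is 1, and the product of two different ones is a nonconstant Walsh function. Hence the matrix of $A$ has the diagonal entries $\mathbf Ea$. By Lemma 1(2) and Lemma 2, its other entries have modulus at most $\kappa\eta_k$. The same argument applies to $A^2$. Since $|\Gamma|\eta_k\le1/k$, we get

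$$\|P_\Gamma AP_\Gamma-(\mathbf Ea)P_\Gamma\|\le\kappa/k,\qquad\|P_\Gamma A^2P_\Gamma-(\mathbf Ea^2)P_\Gamma\|\le\kappa^2/k.$$

Consequently, for large $k$,

$$\|P_\Lambda Ax\|\le\Big(\mathbf Ea+\frac{2\kappa}k\Big)r,\qquad\|Ax\|\ge\Big[\Big(\mathbf Ea^2-\frac{\kappa^2}k\Big)^{1/2}\Big(1-\frac1k\Big)-\frac\kappa k\Big]r.$$

By Lemma 1(3), the last term of (A.5) is $o(r)$, and

$$\frac{\|P_\Lambda\nabla f(u)\|}{\|\nabla f(u)\|}\le\frac{a_0+o(1)}{\sqrt\kappa-o(1)}=\gamma_*+o(1)$$

as $k\to\infty$, uniformly in $u$ and $\Lambda$. Given $\gamma>\gamma_*$, choose $k_\gamma$ so that this bound is less than $\gamma$ for $k\ge k_\gamma$. Then (2.3) holds with $d_\gamma=r_{k_\gamma}$. ∎

### Proof of the Theorem 3.1

Let $\Delta(t)=2\operatorname{dist}(t,\mathbb Z)$, and choose $M_k$ as in (A.4). We now take $\xi_k(t)=\Delta(n_kt)$. The positive integers $n_k$ are chosen successively so that:

(i) $n_k$ divides $n_{k+1}$;

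(ii) $\|v-\Pi_{n_k}v\|\le\|v\|/k$ on $V_{M_k}$;

(iii) $\big|\int_0^1a(r,\xi(t))^jdt-\mathbf Ea(r,\cdot)^j\big|\le1/k$ for $j=1,2$ and $r_{k+1}\le r\le r_k$.

To see that (iii) can be met, note that $(\xi_k,\xi_{k+1})$ is distributed as $(\Delta(t),\Delta(qt))$, where $q=n_{k+1}/n_k$. As $q\to\infty$, this distribution converges weakly to the uniform one on the square. The functions in (iii) form a compact subset of $C([0,1]^2)$, so their means converge uniformly.

Put $c(y,t)=\frac12a(|y|,\xi(t))y^2$ and $c(0,t)=0$. For $y\ne0$,

$$G(y,t):=\frac{\partial c}{\partial y}=\big(a+\tfrac12Da\big)y,\qquad\frac{\partial^2c}{\partial y^2}=a+\tfrac32Da+\tfrac12D^2a\in[1,\kappa].$$

Both $c$ and $G$ are continuous, with $G(0,t)=0$. Hence (3.1) belongs to $F(\kappa)$. Its gradient is $g(t)=G(x(t),t)$, where $x=u-w$. By (iii) and Lemma 1(3),

$$G_1(y)=(a_0+o(1))y,\qquad G_2(y)=(\sqrt\kappa+o(1))|y|\qquad(y\to0). \tag{A.6}$$

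Let $u\in E^m$, $\|x\|_\infty<\omega_m$ and $r_{k+1}<\|x\|_\infty\le r_k$. Then $m\le M_k$. For $|y|\le r_k$, the function $G(y,\cdot)$ involves only the $\xi_j$ with $j\ge k$, so it has period $1/n_k$. Apply Lemma 3 with $L=\kappa$ and $\eta=1/k$. Since $(1-1/k)\|x\|\le\|\bar x\|\le\|x\|$, it follows from (A.6) that

$$\|P_mg\|\le(a_0+o(1))\|x\|,\qquad\|g\|\ge(\sqrt\kappa-o(1))\|x\|,$$

uniformly as $k\to\infty$. We conclude as in the preceding proof. ∎

### Proof of the Theorem 3.2

*Construction.* For $k\ge0$, choose $M_k\ge1$ such that $\omega_m\le8^{-k-1}$ for $m>M_k$. The space $V_{M_k}\cap L_\infty$ is finite-dimensional. So there is $\rho_k\in(0,1]$ such that each of its elements with $\|v\|_\infty>8^{-k-1}$ has $\|v\|\ge\rho_k$. Put

$$\eta_k=\tfrac1{36}\big(\rho_k8^{-k-1}\big)^{1/3}.$$

Choose positive integers $n_k$, each dividing the next, such that $\|v-\Pi_{n_k}v\|\le\eta_k\|v\|$ on $V_{M_k}$. Define

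$$S_k=\{t:\Delta(n_kt)\le4^{-k}\},\qquad b(t)=\inf\{8^{-k}:k\ge0,\ t\in S_k\}.$$

The set $S_k$ has measure $4^{-k}$, and $S_0$ is the whole interval. By the Borel–Cantelli lemma, $0<b\le1$ almost everywhere.

For $0<y\le1$, let $j$ be the least integer with $8^{-j}<y$. Then $\{b<y\}=\bigcup_{i\ge j}S_i$ and $y/8\le8^{-j}<y$. Therefore

$$\tfrac14y^{2/3}\le\operatorname{meas}\{b<y\}\le\tfrac43y^{2/3}. \tag{A.7}$$

Put $G(y,t)=\operatorname{sgn}(y)(|y|-b(t))_+$. This function has Lipschitz constant 1 in $y$. For $|y|\le8^{-k}$ it involves only the sets $S_j$ with $j>k$, and so it has period $1/n_k$. Applying (A.7) at $|y|$ and at $|y|/2$, we obtain

$$|G_1(y)|\le\tfrac43|y|^{5/3},\qquad G_2(y)\ge\tfrac16|y|^{4/3}\qquad(|y|\le1). \tag{A.8}$$

*Estimate of the penalty term.* Let $u\in E^m$ and $x=u-w$. Put $r=\|x\|$ and $Y=\|x\|_\infty$, and suppose that $0<Y<\omega_m$. Choose $k$ with $8^{-k-1}<Y\le8^{-k}$. Then $m\le M_k$ and $r\ge\rho_k$. Put

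$$\bar x=\Pi_{n_k}x,\qquad J=\big\||\bar x|^{4/3}\big\|,\qquad h(t)=G(x(t),t).$$

Since $\|\bar x\|\ge r/2$, Jensen's inequality gives $J\ge(r/2)^{4/3}\ge r^{4/3}/3$. Hence

$$\eta_kr\le\tfrac1{36}Y^{1/3}r^{4/3}\le\tfrac1{12}Y^{1/3}J.$$

Lemma 3 and (A.8), together with $|\bar x|\le Y\le1$, now yield

$$\|h\|\ge\frac J{12}\ge\frac{r^{4/3}}{36},\qquad\|P_mh\|\le\frac32Y^{1/3}J\le18Y^{1/3}\|h\|. \tag{A.9}$$

*Estimate of the gradient.* We have $g=\nabla f_K(u)=x+Kh$. Since $x(t)h(t)\ge0$, it follows that $\|g\|\ge K\|h\|$. Thus, for every $K>0$,

$$r\le\big(36\|g\|/K\big)^{3/4}\le15\big(\|\nabla f_K(u)\|/K\big)^{3/4}. \tag{A.10}$$

If $\|g\|>1/K$, this gives $r/\|g\|<15/\sqrt K$. By (A.9),

$$\frac{\|P_mg\|}{\|g\|}\le\frac{r+K\|P_mh\|}{\|g\|}<\frac{15}{\sqrt K}+18Y^{1/3}.$$

Under the assumptions of the theorem, the left side is at least $\gamma$, and $15/\sqrt K\le\gamma/2$. Hence $Y>(\gamma/36)^3$. An accepted pair has $Y>0$, so either this inequality holds or $Y\ge\omega_m$. ∎

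### Proof of the Theorem 3.3

(1) The sine is subadditive on $[0,\pi/2]$, so

$$\sigma=\sin(\arcsin\gamma_*-\arcsin\gamma_p)\ge\gamma_*-\gamma_p\ge\frac1{2\sqrt{\kappa_p}}.$$

Here we used $\gamma_*(\kappa_p)\ge\kappa_p^{-1/2}$. In step 2 we have $\|u-w_p\|\ge\|g\|/\kappa_p>1/(\kappa_pK_p)$. Now (3.7) follows from (2.2).

(2) Write $K=K_p$ and $X=\gamma_p^2K$. If $X<900$, then (3.8) holds for any $d\le1/900$. Let $X\ge900$, let $u$ be the point with which stage $p$ begins, and let $m$ be the dimension with which it is accepted. Put $r=\|u-w\|$ and $Y=\|u-w\|_\infty$. The preceding stage ended at $u$, and so

$$r\le\|\nabla f_{K/s}(u)\|\le s/K.$$

If $Y\ge\omega_m$, then (3.3) gives $m^{-1/2}\le H\sqrt m\,s/K$. Hence $m\ge K/(Hs)\ge X/(Hs)$.

If $Y<\omega_m$, then (A.10), with $K/s$ in place of $K$, gives $r\le15(s/K)^{3/2}$. By (3.6) and (3.3),

$$(\gamma_p/36)^3\le Y\le15H\sqrt m\,(s/K)^{3/2}.$$

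Thus $m\ge X^3/(15^2\,36^6H^2s^3)$. Since $X\ge1$, both cases give (3.8). ∎
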